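\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RV}{\mathcal{RV}}
\newcommand{\GMDA}{\mathrm{GMDA}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\oH}{\overline H}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Heavy-tail risks with elliptical copula]{Tail Asymptotics of Heavy-Tail Risks with Elliptical Copula: Uniformity in the Gumbel Domain and a Converse}
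\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study joint exceedances of risks whose copula is elliptical with a positive definite correlation matrix. For an unbounded radius in the Gumbel max-domain of attraction, the joint tail probability is equivalent to a rescaled Gaussian orthant probability. The error bound is uniform in the margins, in the thresholds above the medians and in the correlation matrix. For a Weibullian-type radius of any exponent this gives explicit asymptotics for all regularly varying margins with positive, possibly different, tail indices. For tail equivalent regularly varying margins we prove a converse that assumes nothing about the radius: the joint tail has a power-product limit if and only if the radius is unbounded, lies in the Gumbel domain, and one ratio of its scaling function has a finite limit. For such margins we also characterize hidden regular variation on each sub-cone.
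\end{abstract}

\maketitle

\section{Introduction}

Large insurance claims and financial losses are commonly modelled by regularly varying distributions, and an elliptical copula is a usual way to tie them together. One then needs the probability that several risks exceed high thresholds at once. The known answers are products of powers of the thresholds, obtained under restrictions on both the copula and the margins. This paper asks what holds without the restrictions on the margins, and exactly which elliptical copulas give an answer of that form.

Let $d\ge2$ and $\vk Z=RA\vk U$. Here $\vk U$ is uniform on the unit sphere of $\R^d$, the radius $R>0$ is independent of $\vk U$, and $\Sigma=AA^\top$ is a positive definite correlation matrix. Write $H$ and $G$ for the distribution functions of $R$ and $Z_1$. The risks are $X_j=F_j^{\leftarrow}(G(Z_j))$, where $F_1,\dots,F_d$ are distribution functions on $[0,\infty)$. We write $R\in\GMDA(w)$, and call the copula type I, if $R$ is unbounded and $\oH=1-H$ satisfies
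\begin{equation}\label{gumbel}
\lim_{u\to\infty}\frac{\oH(u+y/w(u))}{\oH(u)}=\e^{-y},\qquad y\in\R,
\end{equation}
for a positive function $w$. A special case, with $w(u)=\gamma Lu^{\gamma-1}$, is the Weibullian-type radius
\begin{equation}\label{weib}
\oH(u)\sim Cu^\beta\exp(-Lu^\gamma),\qquad C,L,\gamma>0,\ \beta\in\R .
\end{equation}

\citet[Theorem 3.1]{WL} give the asymptotics of $\pk{X_j>tx_j,\ j\in S}$ under Eq.\eqref{weib} for tail equivalent margins, that is,
\begin{equation}\label{TE}
\oF_j(t)\sim c_j\oF_1(t),\quad c_j>0,\qquad \oF_1(t)=(t^\alpha\ell(t))^{-1},\quad \alpha>0,\ \ell\text{ slowly varying}.
\end{equation}
They require $\log\ell(t)=o((\log t)^{1-1/\gamma})$, and they go on to consider regular variation on sub-cones. Their work extends the Gaussian case of \citet{DF}. For the Gaussian copula, \citet{Das} allows different indices if the tails are asymptotically Pareto. For a general type I radius, \citet{H07} finds the asymptotics of $\pk{\vk Z>\vk z_n}$. There $\Sigma$ is fixed, and the thresholds satisfy convergence conditions tied to one set of active constraints; see also \citet[Theorem 2.2]{H09}. \citet[Theorems 2.1 and 4.1]{H10} deduces a power-product limit for the copula when $w$ is regularly varying. All these results assume Eq.\eqref{gumbel} from the start.

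Our first contribution is a formula for every type I copula that is uniform in the margins, in the thresholds above the medians and in $\Sigma$, with a non-asymptotic error bound (Theorem \ref{T1}). It leads to closed forms. One of them needs only a rapidly varying radius and a non-degenerate limiting direction of the thresholds (Theorem \ref{T2}). Another covers Eq.\eqref{weib} for all $\gamma>0$, all positive tail indices and all slowly varying factors (Theorem \ref{T3}).

Our second contribution is a converse under Eq.\eqref{TE}. For an arbitrary radius, any positive and finite joint tail limit with asymptotic independence forces Eq.\eqref{gumbel}, and the limit must be a product of powers. The exact condition on $w$ is strictly weaker than regular variation (Theorem \ref{T4}). This also gives a necessary and sufficient condition for hidden regular variation on each sub-cone (Theorem \ref{T5}).

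Section \ref{sec:pre} collects notation and known facts. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes, and Section \ref{sec:proof} contains the proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Inequalities and powers of vectors are taken componentwise, and $\vk e_j$ is the $j$-th unit vector. For a non-empty $S\subseteq\{1,\dots,d\}$, $\vk x_S$ is a subvector and $\Sigma_S$ is a principal submatrix, with determinant $|\Sigma_S|$. The vector $\vk Y$ is centred Gaussian with covariance matrix $\Sigma=(\rho_{ij})$, and $\overline\Phi$ is the standard normal tail. The regularly varying functions of index $r$ form the class $\RV_r$.

\subsection{Type I elliptical copula}
Let $R\in\GMDA(w)$. Then $uw(u)\to\infty$, and both Eq.\eqref{gumbel} and $w(u+y/w(u))\sim w(u)$ hold locally uniformly in $y$. Moreover $\oH$ is rapidly varying, that is, it is positive and $\oH(cu)=o(\oH(u))$ for all $c>1$. The function $w$ is unique up to asymptotic equivalence and can be taken measurable. See \citet[Section 1.1]{Res}.

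Since $Z_1^2$ is distributed as $R^2$ times an independent beta variable, the next lemma follows from \citet[Theorem 4.1 and Lemma 5.2]{HP}. Its direct part goes back to \citet{Ber}, and Eq.\eqref{M} is \citet[Lemma 8.1]{WL}.

\begin{lemma}\label{L:HP}
We have $R\in\GMDA(w)$ if and only if $Z_1\in\GMDA(w)$. Under Eq.\eqref{weib},
\begin{equation}\label{M}
\oG(u)\sim M(Lu^\gamma)\e^{-Lu^\gamma},\qquad M(y):=C'(y/L)^{\beta'/\gamma},
\end{equation}
where $\beta'=\beta-\gamma(d-1)/2$ and $C'=C\,\Gamma(d/2)(\gamma L/2)^{-(d-1)/2}/(2\sqrt\pi)$.
\end{lemma}

\subsection{Tail sets, thresholds and quadratic programming}
For $\vk x_S>\vk 0$ let $A_{\vk x_S}=\{\vk y\in[0,\infty)^d:\vk y_S>\vk x_S\}$. The function $\oG$ is continuous and strictly decreasing from $0$ up to its endpoint. Hence, if $0<\oF_j(tx_j)<1/2$ for $j\in S$,
\begin{equation}\label{thr}
\pk{\vk X\in tA_{\vk x_S}}=\pk{\vk Z_S>\vk z},\qquad z_j:=\oG^{-1}(\oF_j(tx_j))>0 .
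\end{equation}
For $\vk z\in\R^S$ define the non-decreasing function
\[
q(\vk z)=\min_{\vk y\ge\vk z}\,(\vk y^\top\Sigma_S^{-1}\vk y)^{1/2}\ \ge\ \max_jz_j .
\]
The following facts are standard; compare \citet[Proposition 2.1]{H05}.

\begin{lemma}\label{L:QP}
There is a unique $\vk h=\vk h(\vk z)\ge\vk0$ such that $\vk g(\vk z):=\Sigma_S\vk h-\vk z\ge\vk 0$ and $h_jg_j=0$ for all $j$. It is the unique maximizer of $2\vk h^\top\vk z-\vk h^\top\Sigma_S\vk h$ over $\vk h\ge\vk0$, and the maximum is $q(\vk z)^2=\vk h^\top\vk z=\vk h^\top\Sigma_S\vk h$. The maps $q,\vk h,\vk g$ are Lipschitz and positively homogeneous of degree one, and $\nabla q^2=2\vk h$. If $|S|\ge2$, then
\[
\lambda_S:=q(\vk 1)^2>1,\qquad I_S:=\{j:h_j(\vk 1)>0\}\ \text{ has at least two elements},
\]
and the weights $\omega_j^S:=h_j(\vk 1)/\lambda_S$ sum to one.
\end{lemma}

Given a direction $\vk a\ge\vk 0$ with $q(\vk a)=1$, put $I=\{j:h_j(\vk a)>0\}$, $J=S\setminus I$ and $m=|I|$. Let $\vk W$ have the law of $\vk Y_J$ given $\vk Y_I=\vk 0$, and set
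\begin{gather*}
\Upsilon=\Big((2\pi)^{(m-1)/2}|\Sigma_I|^{1/2}\prod_{j\in I}h_j(\vk a)\Big)^{-1},\qquad
\Psi(\vk z)=\EE\big[\e^{-\vk h_J(\vk z)^\top\vk W};\ \vk W>-\vk g_J(\vk z)\big],\\
p=\pk{W_j>0\text{ for all }j\in J\text{ with }g_j(\vk a)=0}.
\end{gather*}
If $J$ is empty, then $\Psi=p=1$. For $\vk a=\vk 1/\sqrt{\lambda_S}$ we have $I=I_S$, and we write $\Upsilon_S$ and $p_S$.

\subsection{Regular variation}
Let $y_{(i)}$ be the $i$-th largest coordinate of $\vk y$, and let $\EE_d^{(i)}=\{\vk y\in[0,\infty)^d:y_{(i)}>0\}$.

\begin{definition}\label{D}
The vector $\vk X$ is regularly varying on $\EE_d^{(i)}$ with index $\alpha_i>0$ if there are $b_i\in\RV_{1/\alpha_i}$ and a non-zero measure $\nu_i$ on $\EE_d^{(i)}$ with the following property. For every Borel set $B$ bounded away from $\{y_{(i)}=0\}$, $\nu_i(B)$ is finite, and $t\pk{\vk X/b_i(t)\in B}\to\nu_i(B)$ if $\nu_i(\partial B)=0$. Under Eq.\eqref{TE}, the regular variation is called hidden if $\pk{X_{(i)}>t}=o(\oF_1(t))$.
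\end{definition}

The measure $\nu_i$ is homogeneous of order $-\alpha_i$. Given $b_i$ and a non-zero measure $\nu_i$ that is finite on these sets, it suffices to check the convergence on the continuity sets $A_{\vk x_S}$ with $|S|\ge i$ \citep[Lemma 2.6]{DF}.

\section{Main results}\label{sec:main}

We start with a comparison between an elliptical copula and the Gaussian one. For $q,s>0$ with $\oH(q)>0$, the distance of the radial excess from an exponential law is measured by
\[
\delta_R(q,s)=\sup_{y\ge0}\,(1+y)^d\left|\frac{\oH(q(1+y/s^2))}{\oH(q)}-\e^{-y}\right| .
\]

\begin{theorem}\label{T1}
Let the margins, $\Sigma$, $S$, $t$ and $\vk x_S$ be arbitrary, subject to $0<\oF_j(tx_j)<1/2$ for $j\in S$. Let $\vk z$ be given by Eq.\eqref{thr} and put $q=q(\vk z)$.

$(a)$ There is a constant $C_d$ depending only on $d$ such that, for every radius with $\oH(q)>0$ and every $s>0$ with $\eps:=C_d(\delta_R(q,s)+s^{-2})\le1$,
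\begin{equation}\label{main}
\pk{\vk X\in tA_{\vk x_S}}=(1+\eps')\,\frac{\oG(q)}{\overline\Phi(s)}\,\pk{\vk Y_S>\frac sq\,\vk z},\qquad|\eps'|\le\eps .
\end{equation}

$(b)$ If $R\in\GMDA(w)$ and $s=\sqrt{qw(q)}$, then $\eps\to0$ as $u_*:=\min_{j\in S}\oF_j(tx_j)\to0$, uniformly in the margins, the thresholds and $\Sigma$.

$(c)$ If Eq.\eqref{weib} holds with relative error $O(u^{-\gamma})$, as it does for every power exponential copula, and $s^2=\gamma Lq^\gamma$, then $\eps=O(1/|\log u_*|)$ with the same uniformity.
\end{theorem}

The thresholds may grow at unrelated speeds, the active constraints may change with $t$, and $\Sigma$ may approach a singular matrix. From now on $\Sigma$ is fixed, and we evaluate the probability in closed form.

\begin{theorem}\label{T2}
Let $\vk z>\vk0$ vary so that $q=q(\vk z)\to\infty$ and $\vk z/q\to\vk a$.

$(a)$ If $R\in\GMDA(w)$ and $s=\sqrt{qw(q)}$, then
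\[
\pk{\vk Z_S>\vk z}\sim\Upsilon\,s^{1-m}\,\Psi(s\vk z/q)\,\oG(q).
\]

$(b)$ If $\oH$ is only rapidly varying, and $g_j(\vk a)>0$ for all $j\in J$, then
\[
\pk{\vk Z_S>\vk z}\sim\frac{\Upsilon\,2^{d/2-1}\Gamma(d/2)}{\sqrt{2\pi}\,\Gamma((d+m)/2)}\ \EE\big[(R/q-1)_+^{(d+m)/2-1}\big].
\]
\end{theorem}

Next consider a Weibullian-type radius and margins $\oF_j\in\RV_{-\alpha_j}$. With $\vk\alpha=(\alpha_j)_{j\in S}$ and $M$ from Eq.\eqref{M}, put
\begin{gather*}
k(\vk y)=q(\vk y^{1/\gamma})^\gamma,\qquad k_0=k(\vk\alpha),\qquad \vk a=(\vk\alpha/k_0)^{1/\gamma},\qquad\theta_j=h_j(\vk a)a_j^{1-\gamma},\\
s_t=\sqrt{\gamma k_0\log t},\qquad T_j=\log\big(M(\alpha_j\log t)/\oF_j(t)\big).
\end{gather*}

\begin{theorem}\label{T3}
Let Eq.\eqref{weib} hold with any $\gamma>0$, and let $\oF_j\in\RV_{-\alpha_j}$ with $\alpha_j>0$ for $j\in S$. Then for each $\vk x_S>\vk0$, as $t\to\infty$,
\begin{equation}\label{W1}
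\pk{\vk X\in tA_{\vk x_S}}\sim\Upsilon s_t^{1-m}M(k_0\log t)\,\Psi\big(s_t(\vk T/k(\vk T))^{1/\gamma}\big)\,\e^{-k(\vk T)}\prod_{j\in I}x_j^{-\alpha_j\theta_j}.
\end{equation}
If also $\alpha_i^{-1}\log\oF_i(t)-\alpha_j^{-1}\log\oF_j(t)=o(\sqrt{\log t})$ for all $i,j\in S$, then
\begin{equation}\label{W2}
\pk{\vk X\in tA_{\vk x_S}}\sim p\,\Upsilon s_t^{1-m}M(k_0\log t)\prod_{j\in I}\left(\frac{\oF_j(tx_j)}{M(\alpha_j\log t)}\right)^{\theta_j}.
\end{equation}
\end{theorem}

\begin{remark}
a) Under Eq.\eqref{TE} the extra condition always holds, and $\theta_j=h_j(\vk1)\lambda_S^{\gamma/2-1}$. So Eq.\eqref{W2} gives Theorem 3.1 of \citet{WL} for every $\ell$ and every $\gamma>0$. (If $|S|<d$, the constants $C,\beta$ in that theorem must be read as those of the radius of $\vk Z_S$.) This special case can also be extracted from \citet{H07}.

b) For the Gaussian copula with Pareto tails, Eq.\eqref{W2} is Theorem 2.1 of \citet{Das}. Example \ref{E1} shows that $o(\sqrt{\log t})$ cannot be replaced by $O(\sqrt{\log t})$.
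\end{remark}

We now drop every assumption on the radius and ask when a result of this type can hold.

\begin{theorem}\label{T4}
Let $R>0$ be arbitrary, assume Eq.\eqref{TE}, and let $|S|\ge2$. Write $P_t(\vk x)=\pk{\vk X\in tA_{\vk x}}$ for $\vk x\in(0,\infty)^S$. The following are equivalent.
\begin{enumerate}
\item[(i)] $0<P_t(\vk1)=o(\oF_1(t))$, and $P_t(\vk x)/P_t(\vk 1)$ has a limit in $(0,\infty)$ for every $\vk x$.
\item[(ii)] $P_t(\vk 1)>0$ for all $t$, and there are real $r_j$ such that $P_t(\vk x)/P_t(\vk 1)\to\prod_{j\in S}x_j^{-r_j}$ for every $\vk x$.
\item[(iii)] $R\in\GMDA(w)$ for some $w$, and the limit
\begin{equation}\label{kappa}
\kappa=\lim_{u\to\infty}\frac{\sqrt{\lambda_S}\,w(\sqrt{\lambda_S}\,u)}{w(u)}
\end{equation}
exists and is finite.
\end{enumerate}
In this case $\kappa\ge1$ and, with $q_t=\sqrt{\lambda_S}\,\oG^{-1}(\oF_1(t))$,
\begin{equation}\label{prod}
P_t(\vk x)\sim p_S\Upsilon_S\,(q_tw(q_t))^{(1-|I_S|)/2}\,\oG(q_t)\prod_{j\in I_S}(c_jx_j^{-\alpha})^{\kappa\omega_j^S}.
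\end{equation}
\end{theorem}

\begin{remark}
The main point is that (i) implies (iii). The passage from (iii) to (ii) follows \citet{H10}. That paper assumes regular variation of $w$, and it also shows in the bivariate case that the limit degenerates if $\kappa=\infty$. Regular variation of $w$ is not necessary for a given $\Sigma$ (Example \ref{E2}). It is necessary if (i) holds, with the same $R$, for a set of values $\lambda_S$ of positive measure. This follows from Eq.\eqref{kappa} and \citet[Theorem 1.4.1]{BGT}.
\end{remark}

Finally we turn to the sub-cones. Let $\lambda_i=\min_{|S|=i}\lambda_S$ and $\mathcal S_i=\{S:|S|=i,\ \lambda_S=\lambda_i\}$.

\begin{theorem}\label{T5}
Let $R>0$ be arbitrary, assume Eq.\eqref{TE}, and let $2\le i\le d$. Then $\vk X$ has hidden regular variation on $\EE_d^{(i)}$ if and only if
\begin{enumerate}
\item[(1)] $R\in\GMDA(w)$ for some $w$, and $\sqrt{\lambda_i}\,w(\sqrt{\lambda_i}\,u)/w(u)$ has a finite limit $\kappa_i$; and
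\item[(2)] $\Sigma_S^{-1}\vk 1>\vk 0$ for every $S\in\mathcal S_i$.
\end{enumerate}
In this case $\alpha_i=\alpha\kappa_i$. For a suitable $b_i$ and all $|S|\ge i$,
\[
\nu_i(A_{\vk x_S})=\begin{cases}\Upsilon_S\prod_{j\in S}(c_jx_j^{-\alpha})^{\kappa_i\omega_j^S},&S\in\mathcal S_i,\\0,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{remark}
Condition (2) does not appear in \citet[Theorem 3.2]{WL} or \citet[Theorem 3.4]{DF}. It is needed there too if the limit measure is to live on $[0,\infty)^d$, as in Definition \ref{D}. Otherwise mass escapes to infinity, a phenomenon discussed by \citet{MR}; see Example \ref{E4}.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Gaussian copula]\label{E1}
Let $d=2$ and $\rho=\rho_{12}\neq0$. Take $\oF_1(t)=t^{-1}$ and $\oF_2(t)=t^{-1}\e^{-\sqrt{\log t}}$ for $t\ge1$. Near the diagonal,
\[
k(\vk y)=\frac{y_1+y_2}{1+\rho}+\frac{\rho(\sqrt{y_1}-\sqrt{y_2})^2}{1-\rho^2}.
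\]
Since $\sqrt{T_2}-\sqrt{T_1}\to1/2$, the ratio of the right-hand sides of Eq.\eqref{W1} and Eq.\eqref{W2} tends to $\exp(-\rho/(4(1-\rho^2)))\ne1$.
\end{example}

\begin{example}[Oscillating radius]\label{E2}
Let $\oH(u)=\exp(-u^2(1+\eta\sin(\vartheta\log u)))$ with $\vartheta>0$ and $0<\eta<2/(2+\vartheta)$. Then $R\in\GMDA(w)$ with
\[
w(u)=u\big(2+2\eta\sin(\vartheta\log u)+\eta\vartheta\cos(\vartheta\log u)\big),
\]
which is not regularly varying. The limit \eqref{kappa} exists exactly when $\vartheta\log\lambda_S$ is a multiple of $4\pi$. So for $d=2$ and margins as in Eq.\eqref{TE}, hidden regular variation holds for the correlations $\rho=2\e^{-4\pi n/\vartheta}-1$, $n\ge1$, and for no others.
\end{example}

\begin{example}[Geometric radius]
Let $\oH(u)=\e^{-\lfloor u\rfloor}$ and assume Eq.\eqref{TE}. This tail is rapidly varying, but its jumps rule out Eq.\eqref{gumbel}. Thus there is no hidden regular variation on any sub-cone, whatever $\Sigma$ is. By Eq.\eqref{bounds} below, $\oG$ is also rapidly varying, so $\vk z/q\to\vk 1/\sqrt{\lambda_S}$. Hence Theorem \ref{T2}$(b)$ still gives the exact joint tail asymptotics, for instance for every pair of risks.
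\end{example}

\begin{example}[An inactive constraint]\label{E4}
Let $d=3$, $\rho_{12}=0$ and $\rho_{13}=\rho_{23}=0.6$, and assume Eq.\eqref{TE}. For $S=\{1,2,3\}$ we have $\vk h(\vk1)=(1,1,0)^\top$, so condition (2) fails. No radius gives hidden regular variation on $\EE_3^{(3)}$. Indeed, the right-hand side of Eq.\eqref{prod} does not depend on $x_3$.
\end{example}

\section{Conclusion}\label{sec:con}
Joint tails under a type I elliptical copula reduce uniformly to Gaussian orthant probabilities. For a Weibullian-type radius this gives explicit formulas for regularly varying margins with any positive tail indices. For tail equivalent regularly varying margins, the type I condition and the single ratio \eqref{kappa} are exactly what a power-product limit requires. We have not proved a converse for margins with different indices, and Theorem \ref{T4} does not classify the limits under asymptotic dependence.

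\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{L:QP}]
The first two sentences are the Kuhn--Tucker conditions and duality for a strictly convex quadratic programme. Homogeneity is clear, and $q$ is Lipschitz because it is the distance, in a norm, from $\vk z$ to $(-\infty,0]^S$. For two points $\vk z,\vk z'$ we have $(\vk h-\vk h')^\top(\vk g-\vk g')\le0$, so
\[
(\vk h-\vk h')^\top\Sigma_S(\vk h-\vk h')\le(\vk h-\vk h')^\top(\vk z-\vk z').
\]
Thus $\vk h$ and $\vk g$ are Lipschitz. The convex function $q^2$ has the continuous subgradient $2\vk h$, which is therefore its gradient. For distinct $i,j\in S$ we have $\lambda_S\ge2/(1+\rho_{ij})>1$. Finally, $I_S=\{i\}$ would give $h_i(\vk 1)=1$ and $g_j(\vk1)=\rho_{ij}-1<0$.
\end{proof}

\subsection{The uniform approximation}
For $\vk z>\vk 0$ and $q=q(\vk z)$ put
\[
K=\{\vk y\in\R^d:(A\vk y)_S\ge\vk z/q\},\qquad\phi(v)=\pk{(1+v)\vk U\in K},\quad v\ge0 .
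\]
The function $\phi$ does not change when $\vk z$ is multiplied by a positive number. It is the intersection percentage function of \citet{Ri} and \citet{RS}. Uniformity will come from the following growth bound, which is in the spirit of the Bishop--Gromov inequality.

\begin{lemma}\label{L:phi}
The function $\phi$ is continuous and non-decreasing, with $\phi(0)=0$. On $(0,\infty)$ it is positive and $\phi(v)/v^{d-1}$ is non-increasing. For every radius,
\begin{equation}\label{rep}
\pk{\vk Z_S>\vk z}=\EE\,\phi((R/q-1)_+)=\int_0^\infty\oH(q(1+v))\,d\phi(v).
\end{equation}
In particular,
\begin{equation}\label{bounds}
\phi(v)\oH((1+v)q)\le\pk{\vk Z_S>\vk z}\le\oH(q),\qquad v>0 .
\end{equation}
\end{lemma}

\begin{proof}
The set $K$ is closed and convex, and $rK\subseteq K$ for $r\ge1$. Its point $\vk n$ nearest to the origin has norm one, so $\vk n^\top\vk y\ge1$ on $K$. Each $(A\vk U)_j$ has a continuous law. These facts give continuity, monotonicity, $\phi(0)=0$ and Eq.\eqref{rep}.

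Let $K_v=\{\vk y\in K:|\vk y|\le1+v\}$. A unit vector $\vk u$ satisfies $(1+v)\vk u\in K$ exactly when it is the direction of a point of $K_v$. Let $\Pi(\vk y)=\vk y/(\vk n^\top\vk y)-\vk n$ be the central projection to $\vk n^\perp$. Then
\[
\phi(v)=c\int_{\Pi(K_v)}(1+|\vk\xi|^2)^{-d/2}\,d\vk\xi ,
\]
where $c$ depends only on $d$. The set $\Pi(K_v)$ is star-shaped about $\vk0$, since $K_v$ is convex and contains $\vk n$.

Let $\vk y\in K_v$ and $0<\theta<1$. The point $\vk y'=(1-\theta)\vk n+\theta\vk y$ lies in $K_{\theta v}$, and
\[
\Pi(\vk y')=\theta'\,\Pi(\vk y),\qquad\theta'=\frac{\theta\,\vk n^\top\vk y}{1-\theta+\theta\,\vk n^\top\vk y}\ge\theta .
\]
Hence $\theta\,\Pi(K_v)\subseteq\Pi(K_{\theta v})$. The integrand is radially decreasing, so $\phi(\theta v)\ge\theta^{d-1}\phi(v)$. Positivity follows because $\phi(\infty)=\pk{(A\vk U)_S>\vk0}>0$.
\end{proof}

The tail bound in the next proof is the one of \citet{DR}.

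\begin{lemma}\label{L:delta}
If $R\in\GMDA(w)$, then $\delta_R(q,\sqrt{qw(q)})\to0$ as $q\to\infty$. In the setting of Theorem \ref{T1}$(c)$, $\delta_R(q,s)=O(s^{-2})$.
\end{lemma}

\begin{proof}
By the von Mises representation \citep[Section 1.1]{Res}, $\oH(u)=c(u)\exp(-\int_{u_0}^u dv/f(v))$ with $c(u)\to c>0$, $f'\to0$ and $f\sim1/w$. Let $N=d+2$. For large $q$ and all $y\ge0$ we have $f(q+y/w(q))\le(2+y/N)/w(q)$, and therefore
\begin{equation}\label{DRb}
\oH(q+y/w(q))/\oH(q)\le2(1+y/(2N))^{-N}.
\end{equation}
Together with the local uniformity in Eq.\eqref{gumbel}, this proves the first claim. In the second setting, a Taylor expansion shows that the left-hand side of Eq.\eqref{DRb} is $\e^{-y}(1+O((1+y)^2/s^2))$ uniformly in $0\le y\le s$. By Eq.\eqref{DRb}, the range $y>s$ also contributes $O(s^{-2})$ to the supremum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\Lambda(s)=\int_0^\infty\e^{-s^2v}d\phi(v)$, so that $\Lambda(s)\ge\e^{-1}\phi(s^{-2})$. Lemma \ref{L:phi} gives $\phi(y/s^2)\le(1+y)^{d-1}\phi(s^{-2})$. Hence
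\[
\int_0^\infty\frac{d\phi(v)}{(1+s^2v)^d}=d\int_0^\infty\frac{\phi(y/s^2)}{(1+y)^{d+1}}\,dy\le d\cdot\phi(s^{-2})\le\e d\,\Lambda(s).
\]
By Eq.\eqref{rep},
\begin{equation}\label{comp}
\left|\frac{\pk{\vk Z_S>\vk z}}{\oH(q)\Lambda(s)}-1\right|\le\e d\,\delta_R(q,s).
\end{equation}

The vector $\vk Y$ is elliptical with a chi distributed radius $\chi$, for which
\begin{equation}\label{chi}
\pk{\chi>s}=\frac{s^{d-2}\e^{-s^2/2}}{2^{d/2-1}\Gamma(d/2)}(1+O(s^{-2})).
\end{equation}
So $\delta_\chi(s,s)=O(s^{-2})$ by Lemma \ref{L:delta}, with constants depending only on $d$. Apply Eq.\eqref{comp} to $(R,\vk z)$ and to $(\chi,s\vk z/q)$. The factor $\Lambda(s)$ is the same in both cases. When $\delta_R(q,s)+s^{-2}$ is small enough in terms of $d$, we get
\[
\frac{\pk{\vk Z_S>\vk z}}{\pk{\vk Y_S>s\vk z/q}}=\frac{\oH(q)}{\pk{\chi>s}}\Big(1+O\big(\delta_R(q,s)+s^{-2}\big)\Big),
\]
again with a constant depending only on $d$. The same relation for $S=\{1\}$ and the threshold $q$ has $\oG(q)/\overline\Phi(s)$ on its left. Dividing the two relations proves $(a)$.

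Parts $(b)$ and $(c)$ follow from Lemma \ref{L:delta}, because $q\ge\oG^{-1}(u_*)$. In $(c)$ we also use $L(\oG^{-1}(u_*))^\gamma\sim|\log u_*|$.
\end{proof}

\subsection{Closed forms}
The Gaussian probability is evaluated by the usual shift to the dominating point \citep{HH,H05}. We keep the multipliers $\vk h_J$, so no condition on the speed of convergence to $\vk a$ is needed.

\begin{lemma}\label{L:G}
Let $s_n\to\infty$ and $\vk z_n/s_n\to\vk a$. Then
\[
\pk{\vk Y_S>\vk z_n}\sim(2\pi)^{-1/2}\,\Upsilon s_n^{-m}\e^{-q(\vk z_n)^2/2}\,\Psi(\vk z_n).
\]
If $\vk z_n'=r_n\vk z_n+o(1)$ with $r_n\to1$, then $\Psi(\vk z_n')\sim\Psi(\vk z_n)$. Also $\Psi(s_n\vk a)\to p$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\vk Y_S$, and write $\vk h,\vk g$ for their values at $\vk z_n$. Shifting by $\Sigma_S\vk h$ gives
\[
\pk{\vk Y_S>\vk z_n}=\e^{-q(\vk z_n)^2/2}\,\mathcal I_n,\qquad\mathcal I_n=\int_{\vk y>-\vk g}\e^{-\vk h^\top\vk y}\varphi(\vk y)\,d\vk y .
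\]
Let $\mathcal I_n^0$ be the same integral with $\varphi(\vk0_I,\vk y_J)$ in place of $\varphi(\vk y)$. For $j\in I$ we have $h_j\sim s_nh_j(\vk a)$ and eventually $g_j=0$. Thus
\[
\mathcal I_n^0=\frac{\Psi(\vk z_n)}{(2\pi)^{m/2}|\Sigma_I|^{1/2}\prod_{j\in I}h_j}\sim(2\pi)^{-1/2}\,\Upsilon s_n^{-m}\Psi(\vk z_n).
\]

It suffices to argue along subsequences on which $\vk h\to\vk h^\infty$ and $\vk g\to\vk g^\infty$ in $[0,\infty]^S$. Let $I'=\{j:h_j^\infty=\infty\}\supseteq I$ and $J'=S\setminus I'$. Substitute $y_j=v_j/h_j$ for $j\in I'$, where $v_j>0$. On the domain of integration every $h_jy_j$ is non-negative, because $h_jg_j=0$. So both integrands are bounded by a multiple of $\exp(-\sum v_j-c|\vk y_{J'}|^2)$ for some $c>0$. By dominated convergence, $\mathcal I_n\prod_{I'}h_j$ and $\mathcal I_n^0\prod_{I'}h_j$ both tend to
\[
\int_{\vk y_{J'}>-\vk g^\infty_{J'}}\exp\big(-\vk y_{J'}^\top\vk h^\infty_{J'}\big)\,\varphi(\vk 0_{I'},\vk y_{J'})\,d\vk y_{J'}\in(0,\infty),
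\]
read as $\varphi(\vk0)$ if $J'$ is empty. This proves the first claim.

By Lemma \ref{L:QP}, $\vk z_n'$ gives the same limits $\vk h^\infty,\vk g^\infty$, and $h_j(\vk z_n')\sim h_j(\vk z_n)$ for $j\in I'$. This proves the second claim. The third is immediate from $\vk h_J(\vk a)=\vk0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part $(a)$ follows from Theorem \ref{T1}$(b)$, Lemma \ref{L:G} and $\overline\Phi(s)\sim\e^{-s^2/2}/(s\sqrt{2\pi})$.

For $(b)$, take a sequence $\vk z_n$ of thresholds, with corresponding $q_n$ and $\phi_n$. Put $\zeta=(d+m)/2-1$ and $c_0=\Upsilon2^{d/2-1}\Gamma(d/2)/\sqrt{2\pi}$. Let $v_n\to0$ be any positive sequence, let $\theta>0$, and set $s_n^2=\theta/v_n$. Since $\vk g_J(\vk a)>\vk0$, we have $\Psi(s_n\vk z_n/q_n)\to1$. Now Eq.\eqref{comp} for the radius $\chi$, Eq.\eqref{chi} and Lemma \ref{L:G} give
\[
v_n^{-\zeta}\int_0^\infty\e^{-\theta v/v_n}\,d\phi_n(v)\to c_0\theta^{-\zeta}.
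\]
The continuity theorem for Laplace transforms \citep[XIII.1, Theorem 2a]{Fe} yields $\phi_n(v_n)/v_n^\zeta\to c_0/\Gamma(\zeta+1)=:c_*$. The sequences were arbitrary. So for each $\eta>0$ there is $v_0>0$ such that $|\phi_n(v)/(c_*v^\zeta)-1|\le\eta$ for $0<v\le v_0$ and all large $n$.

Rapid variation gives $\oH(2u)\le2^{-\zeta-1}\oH(u)$ for large $u$, and hence
\[
\EE\big[(R/q)^\zeta;\,R>(1+v_0)q\big]=O\big(\oH((1+v_0)q)\big)=o\big(\oH((1+v_0/2)q)\big)=o\big(\EE(R/q-1)_+^\zeta\big).
\]
Thus Eq.\eqref{rep} is equivalent to $c_*\EE(R/q-1)_+^\zeta$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
On $(0,\infty)^S$ the function $k$ is homogeneous of degree one. By Lemma \ref{L:QP} its gradient is locally Lipschitz, and $\nabla k(\vk\alpha)=\vk\theta$. From Eq.\eqref{M} and Eq.\eqref{thr} we first get $Lz_j^\gamma\sim\alpha_j\log t$, and then
\[
Lz_j^\gamma=T_j+\alpha_j\log x_j+o(1).
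\]
Since $\vk T/\log t\to\vk\alpha$, it follows that
\[
Lq^\gamma=k(L\vk z^\gamma)=k(\vk T)+\sum_j\alpha_j\theta_j\log x_j+o(1),\qquad\frac{\vk z}q=\Big(\frac{\vk T}{k(\vk T)}\Big)^{1/\gamma}+O\Big(\frac1{\log t}\Big).
\]
Also $s^2=\gamma Lq^\gamma\sim s_t^2$. Theorem \ref{T2}$(a)$, Eq.\eqref{M} and the second claim of Lemma \ref{L:G} now give Eq.\eqref{W1}.

Under the extra condition, $\vk T=\tau\vk\alpha+\vk r$ with $\tau\sim\log t$ and $|\vk r|=o(\sqrt\tau)$. Euler's identity $k_0=\vk\theta^\top\vk\alpha$ gives $k(\vk T)=\vk\theta^\top\vk T+O(|\vk r|^2/\tau)=\vk\theta^\top\vk T+o(1)$. The argument of $\Psi$ in Eq.\eqref{W1} is $s_t\vk a+o(1)$, so that factor tends to $p$. This proves Eq.\eqref{W2}.
\end{proof}

\subsection{The converse}
Let $|S|\ge2$, and write $\lambda=\lambda_S$ and $D(u)=D_S(u)=\pk{\vk Z_S>u\vk1}$. If $R\in\GMDA(w)$, then Theorem \ref{T2}$(a)$ gives
\begin{equation}\label{diag}
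D(u)\sim p_S\Upsilon_S\big(\sqrt\lambda\,u\,w(\sqrt\lambda\,u)\big)^{(1-|I_S|)/2}\,\oG(\sqrt\lambda\,u).
\end{equation}
Fix $i\in I_S$ and put $\omega=\omega_i^S\in(0,1)$. Let $\vk 1^\eps=\vk1+(\e^\eps-1)\vk e_i$. The next lemma says that raising one threshold slightly acts like raising all thresholds by the fraction $\omega$ of that amount. It holds for every radius and at every level.

\begin{lemma}\label{L:rot}
For each $\delta>0$ there is $\eps_0>0$ such that, for all radii, all $u>0$ and $0<\eps\le\eps_0$,
\[
\e^{-\delta/2}D(u\e^{(\omega+\delta)\eps})\le\pk{\vk Z_S>u\vk1^\eps}\le\e^{\delta/2}D(u\e^{(\omega-\delta)\eps}).
\]
\end{lemma}

\begin{proof}
By conditioning on $R$ we may take $R=1$. Let $A_S$ consist of the rows of $A$ in $S$, and put $\vk y^*=A_S^\top\vk h(\vk1)$. Then $|\vk y^*|^2=\lambda$. If $A_S\vk y\ge\vk1$, then $\vk y^\top\vk y^*\ge\lambda$, and so
\begin{equation}\label{near}
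|\vk y-\vk y^*|^2\le|\vk y|^2-\lambda .
\end{equation}
Choose $\vk b$ with $A_S\vk b=\omega\vk1-\vk e_i$. Then $\vk b^\top\vk y^*=\omega\lambda-h_i(\vk1)=0$. Hence the skew-symmetric matrix $B=(\vk b\vk y^{*\top}-\vk y^*\vk b^\top)/\lambda$ satisfies $B\vk y^*=\vk b$. Consider the rotations $O_\eps=\exp(\eps B)$. There is $\eta>0$ such that, for $|\vk y-\vk y^*|\le\eta$ and small $\eps$,
\[
\big\|A_SO_{\pm\eps}\vk y-A_S\vk y\mp\eps(\omega\vk1-\vk e_i)\big\|_\infty\le\delta\eps/2 .
\]
For such $\vk y$ and small $\eps$ this gives
\[
A_S\vk y>\vk1^\eps\ \Rightarrow\ A_SO_\eps\vk y>\e^{(\omega-\delta)\eps}\vk1,\qquad
A_S\vk y>\e^{(\omega+\delta)\eps}\vk1\ \Rightarrow\ A_SO_{-\eps}\vk y>\vk1^\eps .
\]

Put $u_0=(\lambda+\eta^2)^{-1/2}$. If $u\ge u_0$, Eq.\eqref{near} shows that both implications apply to $\vk y=\vk U/u$. The claim then follows from the rotation invariance of $\vk U$. If $u<u_0$, then $D(u)\ge D(u_0)>0$ by Lemma \ref{L:phi}. The map $\vk z\mapsto\pk{A_S\vk U>\vk z}$ is uniformly continuous. So all three probabilities in the claim are $D(u)(1+o(1))$ as $\eps\to0$, uniformly in $u<u_0$.
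\end{proof}

We also need an elementary fact on increments. For a function $V$ write $\Delta_y(\tau)=V(\tau+y)-V(\tau)$. Note that
\begin{equation}\label{int}
\int_{\tau_0}^{\tau_1}\Delta_b(\tau)\,d\tau=\int_0^b\big(V(\tau_1+y)-V(\tau_0+y)\big)\,dy .
\end{equation}

\begin{lemma}\label{L:inc}
Let $0<c<b$, $r>c/b$ and $\eps>0$. There is $\eta>0$ with the following property. Let $V$ be continuous and non-decreasing on $[\tau_0,\tau_1+b]$, with $\tau_0\le\tau_1$ and $\Delta_b(\tau_0)\le\eta$. Suppose that $\Delta_c(\tau)\ge r\Delta_b(\tau)$ for every $\tau\in[\tau_0,\tau_1]$ with $\Delta_b(\tau)\le\eps$. Then $\int_{\tau_0}^{\tau_1}\Delta_b\le1$.
\end{lemma}

\begin{proof}
Put $c'=r/c-1/b>0$. Choose $\eta<\min(\eps,c')$ so small that $\eta/c'<(b-c)(r\eps-\eta)$. Let $\tau_2$ be the first point of $[\tau_0,\tau_1]$ with $\Delta_b=\eps$, and let $\tau_2=\tau_1$ if there is none. The function
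\[
E(\tau)=\frac1b\int_0^bV(\tau+y)\,dy-\frac1c\int_0^cV(\tau+y)\,dy
\]
satisfies $0\le E\le\Delta_b$. On $[\tau_0,\tau_2]$ we have $E'=\Delta_b/b-\Delta_c/c\le-c'\Delta_b$. Hence $\int_{\tau_0}^{\tau_2}\Delta_b\le\eta/c'\le1$.

If $\Delta_b(\tau_2)=\eps$, then $V(\tau_2+y)-V(\tau_0+y)\ge r\eps-\eta$ for $c\le y\le b$. By Eq.\eqref{int} the last integral would be at least $(b-c)(r\eps-\eta)$, a contradiction. So $\tau_2=\tau_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(iii)$\Rightarrow$(ii). Let $u=\oG^{-1}(\oF_1(t))$ and $y_j=\log(x_j^\alpha/c_j)$. By Lemma \ref{L:HP}, $z_j=u+(y_j+o(1))/w(u)$. Since $\nabla q(\vk1)=\sqrt\lambda\,\vk\omega^S$, Eq.\eqref{kappa} gives
\[
q=q(\vk z)=q_t+\frac{\kappa\,\vk y^\top\vk\omega^S+o(1)}{w(q_t)} .
\]
Hence $\oG(q)\sim\exp(-\kappa\vk y^\top\vk\omega^S)\oG(q_t)$ and $s^2=qw(q)\sim q_tw(q_t)=O(uw(u))$. It follows that $s\vk z/q=s\vk1/\sqrt\lambda+o(1)$. Theorem \ref{T2}$(a)$ and Lemma \ref{L:G} give Eq.\eqref{prod}, and so (ii).

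(ii)$\Rightarrow$(i). Suppose that $P_t(\vk1)/\oF_1(t)\ge c>0$ along a sequence $t\to\infty$. Since $P_t(\vk x)\le\oF_l(tx_l)$, we get $c\prod_jx_j^{-r_j}\le c_lx_l^{-\alpha}$ for all $\vk x$ and each $l\in S$. This forces $\vk r=\alpha\vk e_l$ for each $l\in S$, which is impossible.

(i)$\Rightarrow$(iii). We proceed in five steps.

\emph{Step 1: passage to quantiles.} If $R$ had a finite endpoint $r^*$, then $q(\vk z)\to\sqrt\lambda\,r^*>r^*$, and $P_t(\vk1)$ would vanish for large $t$. So $R$ is unbounded, and
\[
V(\tau)=\log\oG^{-1}(\e^{-\tau}),\qquad\tau>\log2,
\]
is continuous, strictly increasing and tends to infinity. Put $Q(\vk y)=\pk{Z_j>\e^{V(y_j)},\ j\in S}$.

Let $\nu(\vk x)$ be the limit in (i). Since $P_t(c\vk x)=P_{ct}(\vk x)$, the monotone function $P_t(\vk1)$ is regularly varying. Call its index $-\alpha\kappa$; we identify $\kappa$ with Eq.\eqref{kappa} at the end. Then $\kappa\ge1$ and $\nu(c\vk x)=c^{-\alpha\kappa}\nu(\vk x)$.

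Choose $t=t(\tau)$ with $\oF_1(t)\sim\e^{-\tau}$, and let $x_j=(c_j\e^{y_j})^{1/\alpha}$. For each $c>1$ and large $\tau$, $Q(\tau\vk1+\vk y)$ lies between $P_t(c\vk x)$ and $P_t(\vk x/c)$. So $Q(\tau\vk1+\vk y)/P_t(\vk1)\to\nu(\vk x)$. Consequently $D(u)=o(\oG(u))$, and for $y\in\R$ and $b>0$,
\begin{equation}\label{Q}
\frac{Q((\tau+y)\vk1)}{Q(\tau\vk1)}\to\e^{-\kappa y},\qquad\frac{Q(\tau\vk1+b\vk e_i)}{Q(\tau\vk1)}\to\e^{-\kappa\mu(b)}
\end{equation}
for some $\mu(b)\in[0,b]$.

By Eq.\eqref{bounds}, $\oG(2\sqrt\lambda\,u)\le\oH(2\sqrt\lambda\,u)=O(D(u))=o(\oG(u))$. Therefore
\[
\Delta^*:=\sup_{b>0}\ \limsup_{\tau\to\infty}\Delta_b(\tau)\le\log(2\sqrt\lambda).
\]
As $\Delta_{nb}$ is a sum of $n$ shifts of $\Delta_b$, we get $\liminf_{\tau\to\infty}\Delta_b(\tau)=0$ for every $b>0$.

\emph{Step 2: a relation between increments.} Fix $b,\delta>0$ and write $\mu=\mu(b)$. Apply Lemma \ref{L:rot} with $u=\e^{V(\tau)}$ and $\eps=\Delta_b(\tau)$, so that the middle term is $Q(\tau\vk1+b\vk e_i)$. By Eq.\eqref{Q} and $\kappa\ge1$, there is $\tau_*$ such that, if $\tau\ge\tau_*$ and $\Delta_b(\tau)\le\eps_0$,
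\begin{align*}
D(\e^{V(\tau+\mu+\delta)})&<\e^{-\delta/2}Q(\tau\vk1+b\vk e_i)\le D(u\e^{(\omega-\delta)\eps}),\\
D(\e^{V(\tau+\mu-\delta)})&>\e^{\delta/2}Q(\tau\vk1+b\vk e_i)\ge D(u\e^{(\omega+\delta)\eps}).
\end{align*}
Since $D$ is non-increasing, for these $\tau$ we have
\begin{equation}\label{mid}
\Delta_{\mu+\delta}(\tau)\ge(\omega-\delta)\Delta_b(\tau),\qquad\Delta_{\mu-\delta}(\tau)\le(\omega+\delta)\Delta_b(\tau).
\end{equation}

\emph{Step 3: $\mu(b)=\omega b$.} By Eq.\eqref{int}, $\int^\infty\Delta_b=\infty$. Suppose that $\mu<\omega b$, and choose $\delta$ with $\mu+\delta<(\omega-\delta)b$. Apply Lemma \ref{L:inc} with $c=\mu+\delta$, $r=\omega-\delta$ and $\eps=\eps_0$. By Step 1 there is $\tau_0\ge\tau_*$ with $\Delta_b(\tau_0)\le\eta$. Then $\int_{\tau_0}^\infty\Delta_b\le1$, a contradiction.

Suppose that $\mu>\omega b$, and choose $\delta$ with $\mu-\delta>(\omega+\delta)b$. Put $c=b-\mu+\delta$ and $r=1-\omega-\delta>c/b$. The increments of $\widetilde V(\tau)=-V(b-\tau)$ are
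\[
\widetilde\Delta_b(-\tau)=\Delta_b(\tau),\qquad\widetilde\Delta_c(-\tau)=\Delta_b(\tau)-\Delta_{\mu-\delta}(\tau).
\]
By Eq.\eqref{mid}, Lemma \ref{L:inc} applies to $\widetilde V$ between $-\tau_0$ and $-\tau_*$ whenever $\tau_0\ge\tau_*$ and $\Delta_b(\tau_0)\le\eta$. It gives $\int_{\tau_*}^{\tau_0}\Delta_b\le1$ for arbitrarily large $\tau_0$, again a contradiction.

\emph{Step 4: $\Delta^*=0$.} Suppose that $\Delta^*>0$. The set $I_S$ contains some $j\ne i$, and $\partial_jq(\vk1)>0$. Hence $q(\vk1^{\Delta^*})<\e^{\Delta^*}\sqrt\lambda$. By continuity there are $\ell_1<\Delta^*<\ell_2$ with $q(\vk1^{\ell_2})<\e^{\ell_1}\sqrt\lambda$.

Choose $b_0$ and $\tau_n\to\infty$ with $\Delta_{b_0}(\tau_n)\ge\ell_1$, and put $u_n=\e^{V(\tau_n)}$. For each $b$ we have $\Delta_b(\tau_n)\le\ell_2$ when $n$ is large. Then Eq.\eqref{bounds} gives
\[
Q(\tau_n\vk1+b\vk e_i)\ge\pk{\vk Z_S>u_n\vk1^{\ell_2}}\ge c\,\oH(\e^{\ell_1}\sqrt\lambda\,u_n)\ge c\,D(\e^{\ell_1}u_n)\ge c\,Q((\tau_n+b_0)\vk1),
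\]
where $c>0$ depends on neither $n$ nor $b$. By Eq.\eqref{Q} and Step 3, $\e^{-\kappa\omega b}\ge c\,\e^{-\kappa b_0}$ for all $b$. This is false for large $b$.

\emph{Step 5: the Gumbel domain.} By Step 4, Eq.\eqref{mid} holds for all large $\tau$. Fix $B>0$ and consider the non-decreasing functions $y\mapsto\Delta_y(\tau)/\Delta_B(\tau)$ on $[0,B]$. By Helly's theorem, every sequence $\tau_n\to\infty$ has a subsequence along which they converge pointwise. The limit $v$ satisfies $v(0)=0$ and $v(B)=1$.

Let $0\le x<y\le B$ and $\xi=(1-\omega)x+\omega y$. Use Eq.\eqref{mid} at $\tau_n+x$ with $b=y-x$, and let $n\to\infty$ and then $\delta\to0$. This gives
\begin{equation}\label{jensen}
v(\xi-)\le(1-\omega)v(x)+\omega v(y)\le v(\xi+).
\end{equation}
Given $y>0$, choose $x$ so that $\xi$ is a continuity point of $v$. Varying $y$ in Eq.\eqref{jensen} shows that $v$ is continuous at $y$. Exchanging the roles of $x$ and $y$ gives continuity at $0$. So Eq.\eqref{jensen} is always an equality. The closed set $\{y:v(y)=y/B\}$ thus contains $0$, $B$, and a point strictly between any two of its points. Hence it is all of $[0,B]$.

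As $B$ was arbitrary, $\Delta_y(\tau)/\Delta_1(\tau)\to y$ for all $y>0$. The same holds for $y<0$, by writing both increments in terms of increments at $\tau+y$. Since $\Delta_y(\tau)\to0$,
\[
\frac{\oG^{-1}(\e^{-\tau-y})-\oG^{-1}(\e^{-\tau})}{\e^{V(\tau)}\Delta_1(\tau)}\to y .
\]
This is the quantile criterion for the Gumbel domain \citep[Theorem 1.1.6]{dHF}. So $Z_1\in\GMDA(w)$ for some $w$, and $R\in\GMDA(w)$ by Lemma \ref{L:HP}.

Finally, Eq.\eqref{diag} and Eq.\eqref{Q} give, respectively,
\[
\frac{D\big(u+y/(\sqrt\lambda\,w(\sqrt\lambda\,u))\big)}{D(u)}\to\e^{-y},\qquad\frac{D(u+1/w(u))}{D(u)}\to\e^{-\kappa}.
\]
Taking $y$ on either side of $\kappa$ and using the monotonicity of $D$, we obtain Eq.\eqref{kappa}. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Note that $\Sigma_S^{-1}\vk1>\vk0$ if and only if $I_S=S$. Put $u=\oG^{-1}(\oF_1(t))$.

\emph{Necessity.} The boundaries of the sets $cA_{\vk x_S}$, $c>0$, are disjoint. So by homogeneity every $A_{\vk x_S}$ with $|S|\ge i$ is a continuity set of $\nu_i$. Countably many such sets with $|S|=i$ cover $\EE_d^{(i)}$. Hence some $S$ with $|S|=i$ has $0<\nu_i(A_{\vk x_S})<\infty$ for all $\vk x_S$. For this $S$, condition (i) of Theorem \ref{T4} holds, and therefore so do (iii) and Eq.\eqref{prod}. Since $\nu_i$ lives on $[0,\infty)^d$, we have $\nu_i(A_{\vk x_S})\to0$ when any one $x_j\to\infty$. Thus $I_S=S$.

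Let $|S'|=i$. For small $c>0$ and large $t$,
\[
D_{S'}(u)\le\pk{\vk X\in ctA_{\vk1_{S'}}}=O\big(\pk{\vk X\in tA_{\vk1_S}}\big)=O(D_S(u)).
\]
By Eq.\eqref{bounds} and rapid variation, this excludes $\lambda_{S'}<\lambda_S$. So $S\in\mathcal S_i$, which proves (1). By Eq.\eqref{diag}, it also excludes $|I_{S'}|<i$ for $S'\in\mathcal S_i$, which proves (2).

\emph{Sufficiency.} Put $q_t=\sqrt{\lambda_i}\,u$ and $n(t)=(q_tw(q_t))^{(i-1)/2}/\oG(q_t)$. For $S\in\mathcal S_i$, Eq.\eqref{prod} shows that $n(t)\pk{\vk X\in tA_{\vk x_S}}$ has the stated limit. It also shows that $n\in\RV_{\alpha\kappa_i}$.

Every other $S$ with $|S|\ge i$ has $\lambda_S>\lambda_i$. Indeed, $\lambda_S$ is non-decreasing in $S$. If $|S|>i$ and $\lambda_S=\lambda_i$, then all $i$-element subsets of $S$ lie in $\mathcal S_i$. Their vectors $\vk h(\vk1)$, padded with zeros, all attain the maximum in Lemma \ref{L:QP} for $S$. By (2) they have different supports, which contradicts uniqueness.

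For these other $S$ we have $q(\vk z)\sim\sqrt{\lambda_S}\,u$. So Eq.\eqref{bounds} and rapid variation give $n(t)\pk{\vk X\in tA_{\vk x_S}}\to0$.

All these limits are the values of one measure $\nu_i$. It is the sum, over $S\in\mathcal S_i$, of a product of power-law measures on the face $\{\vk y_S>\vk0,\ y_j=0\text{ for }j\notin S\}$. It is finite on sets bounded away from $\{y_{(i)}=0\}$. The criterion after Definition \ref{D}, with $b_i$ an asymptotic inverse of $n$, completes the proof.
\end{proof}

\end{document}
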